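# Deconvolution for location–scale VC models: the critical degree of ill-posedness is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density deconvolution in $\mathbb R^d$ for the $\mathbb L^1$ loss on the unit cube. The error law is known, and the modulus of its characteristic function is at least a multiple of $(1+|t|)^{-\beta}$. The model is only assumed to be closed under changes of location and scale and to have a Yatracos class of finite VC dimension. When $\beta<1/4$ and the observations have a bounded density, we prove an oracle inequality with leading constant 3 and a remainder of order $n^{-1/2}$. When $\beta\ge1/4$ and the target density is bounded, the remainder is of order $n^{-\gamma}$ for every $\gamma<1/(1+4\beta)$. The constants in these remainders depend on the model. Neither the threshold nor the exponent can be improved, already for Gamma errors on the line. The main step is geometric: a VC class of Borel sets that is invariant under translations and dilations has, locally and uniformly, every $\mathbb L^1$ smoothness exponent below $1/2$. The value $1/2$ is optimal.

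*2020 Mathematics Subject Classification.* 62G05, 28A80.
*Keywords.* Density deconvolution, combinatorial method, Vapnik–Chervonenkis classes, fractional smoothness.

## 1. Introduction

We observe $n$ independent copies $Y_1,\dots,Y_n$ of a random vector
$$Y=X+\varepsilon$$
in $\mathbb R^d$. Here $X$ has an unknown density $f_0$, and $\varepsilon$ is independent of $X$ with a known law $Q$. The goal is to recover $f_0$ on $\Omega=[0,1]^d$ in $\mathbb L^1$ distance.

Most of the theory of this problem starts from a smoothness assumption on $f_0$; see [7, 18] and, for recent multivariate $\mathbb L^1$ results, [20]. The general results on empirical risk minimization of [13] require a bound on the inverse operator over the model. Neither is needed when there is no noise. The minimum distance method [6, 25] then applies to any model $\mathcal F$ whose *Yatracos class*, made of the sets $[f>g]$ with $f,g\in\mathcal F$, has finite Vapnik–Chervonenkis (VC) dimension. Its risk is at most three times the approximation error plus a term of order $n^{-1/2}$.

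Marteau and Sart [15] raised the question of a comparable theory for deconvolution. They work on the line, with a singular error density whose degree of ill-posedness $\beta$ is below $1/2$. This is the range in which the distribution function can be estimated at the parametric rate without smoothness [5, 9]. They obtain an oracle inequality by combining the minimum distance method with medians of means. Their hypothesis bounds the number of intervals that make up $[f>g]$, and the bound is allowed to depend on $f$. It does two jobs: it limits the complexity of the sets $[f>g]$, and it makes their indicators smooth enough to be deconvolved. Finite VC dimension alone does only the first, and is compatible with arbitrarily slow rates (Proposition 7).

We show that finite VC dimension does both jobs as soon as the model does not depend on the choice of an origin and a unit of length. For every such model:

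- If $\beta<1/4$ and $Y$ has a bounded density, the oracle inequality of the direct case holds, with leading constant 3 and a remainder of order $n^{-1/2}$.
- If $\beta\ge1/4$ and $f_0$ is bounded, it holds with a remainder of order $n^{-\gamma}$, for any $\gamma<1/(1+4\beta)$.

The threshold and the exponent depend neither on $d$ nor on the VC dimension. Both are optimal over this collection of models, as we show for $d=1$ under a matching upper bound on the characteristic function of $Q$ and its derivative. In particular, the threshold $1/2$ of [15] does not extend to all these models. The constants in our remainders depend on the model and come from a compactness argument. We do not decide whether the parametric rate holds at $\beta=1/4$.

These bounds rest on a statement about sets. If a VC class of Borel sets is invariant under translations and dilations, then shifting one of its members by $h$ changes it, inside $\Omega$, on a set of measure $O(h^s)$, for every $s<1/2$. For each $s>1/2$ this fails for some such class.

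The closest earlier results we know of concern translations only. Sets whose translates form a VC class have many almost periods [3, 22], and closed sets of this kind have a negligible boundary [21]. These results give no Hölder exponent. Hieronymi and Miller [11] bound the metric dimensions of sets in tame expansions of the real field, but they work with collections that are closed under all first-order operations.

Our proof borrows several ideas:

- repeated splitting of a partition to contradict finite VC dimension, as in Adams and Nobel [1];
- families of measures closed under magnification, as in Furstenberg [8];
- Kaufman's Fourier proof [12] of Marstrand's projection theorem [14].

The estimator follows [15], with the chaining of robust mean estimators used in [4].

We use the following notation. The Fourier transform of a measure or a function is $\mu^\star(t)=\int e^{i\langle t,x\rangle}\mu(dx)$, and
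$$\|\psi\|_{H^r}^2=(2\pi)^{-d}\int|\psi^\star(t)|^2(1+|t|)^{2r}\,dt .$$
We set $d_1(f,g)=\int_\Omega|f-g|$ and $d_1(f,\mathcal F)=\inf_{g\in\mathcal F}d_1(f,g)$. The symbol $|A|$ stands for a Lebesgue measure or a cardinality, and $e_1,\dots,e_d$ is the canonical basis. The constants $c,C$ may differ from one occurrence to the next.

Section 2 deals with linear functionals. The results are stated in Section 3, the estimator is built in Section 4, and the proofs are in Section 5.

## 2. Preliminaries

### 2.1. Assumption on the error law

Our upper bounds use the following condition.

**Assumption 1.** There are $\kappa,\beta>0$ such that $|Q^\star(t)|\ge\kappa^{-1}(1+|t|)^{-\beta}$ for all $t\in\mathbb R^d$.

For $d=1$, it holds for the Gamma law with shape parameter $\beta$, for which $Q^\star(t)=(1-it)^{-\beta}$. It also holds for the singular densities of [15, Proposition 1]. The law $Q$ need not have a density.

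### 2.2. Estimation of linear functionals

For a real function $\psi\in H^\beta$, let $Z_\psi\in\mathbb L^2$ be the real function with Fourier transform $\psi^\star/\overline{Q^\star}$. As is classical (see [23], for instance), $Z_\psi(Y)$ is an unbiased estimator of $\int\psi f_0$.

Let $k\ge3$ be odd. If $k\le n$, form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations, and let $\hat m_k(\psi)$ be the median of the $k$ block averages of $Z_\psi$. If $k>n$, set $\hat m_k(\psi)=0$.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\|f_0*Q\|_\infty\le M$. For any set $\Psi\subset H^\beta$ of at most $e^k$ real functions,*
$$\mathbb E\max_{\psi\in\Psi}\Big|\hat m_k(\psi)-\int\psi f_0\Big|\le12\,\kappa\sqrt{\frac{Mk}{n}}\,\max_{\psi\in\Psi}\|\psi\|_{H^\beta}.$$

To run the minimum distance method, we therefore need Sobolev regularity of the indicators of the sets $[f>g]$.

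## 3. Risk bounds

### 3.1. Assumption and main result

A model $\mathcal F$ is a non-empty collection of Borel densities on $\mathbb R^d$.

**Assumption 2.** For all $f\in\mathcal F$, $\lambda>0$ and $t\in\mathbb R^d$, the density $\lambda^{-d}f((\cdot-t)/\lambda)$ belongs to $\mathcal F$. Moreover, the sets $[f>g]=\{x\in\mathbb R^d: f(x)>g(x)\}$, $f,g\in\mathcal F$, form a class of finite VC dimension.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\beta<1/4$, there is an estimator $\hat f\in\mathcal F$ such that, for every density $f_0$,*
$$\mathbb E\,d_1(f_0,\hat f)\le3\,d_1(f_0,\mathcal F)+C\sqrt{\frac{1+\|f_0*Q\|_\infty}{n}} .$$

*(ii) If $\beta\ge1/4$ and $0<\gamma<1/(1+4\beta)$, there is an estimator $\hat f\in\mathcal F$ such that, for every density $f_0$,*
$$\mathbb E\,d_1(f_0,\hat f)\le3\,d_1(f_0,\mathcal F)+C\,(1+\|f_0\|_\infty)\,n^{-\gamma}.$$

*The constant $C$ depends only on $\mathcal F,d,\kappa,\beta$ and, in (ii), on $\gamma$.*

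No smoothness is asked of $f_0$ or of the elements of $\mathcal F$, and there is no bound on the number of times two of them may cross.

### 3.2. Smoothness of invariant VC classes

Call a class $\mathcal A$ of subsets of $\mathbb R^d$ *invariant* if $\lambda A+t\in\mathcal A$ whenever $A\in\mathcal A$, $\lambda>0$ and $t\in\mathbb R^d$. Call it *$s$-smooth* if there is $L<\infty$ such that
$$\big|\big(A\,\triangle\,(A+he_i)\big)\cap\Omega\big|\le L\,h^s\qquad\text{for all }A\in\mathcal A,\ 0<h\le1,\ 1\le i\le d. \tag{1}$$

**Theorem 3.** *Every invariant class of Borel subsets of $\mathbb R^d$ with finite VC dimension is $s$-smooth for all $s\in(0,1/2)$.*

In particular, the functions $\mathbf 1_{A\cap\Omega}$ form a bounded subset of $H^r$ for every $r<1/4$ (see Section 5.2). The next proposition turns smoothness into a risk bound.

**Proposition 4.** *Let Assumption 1 hold. Let $\mathcal F$ be a model whose Yatracos class has finite VC dimension and is $s$-smooth for some $s\in(0,1]$. Then the conclusion of Theorem 2(i) holds if $\beta<s/2$. That of Theorem 2(ii) holds if $\beta\ge s/2$ and $0<\gamma<s/(s+2\beta)$.*

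Under Assumption 2 the Yatracos class is invariant, so Theorem 2 follows by taking $s$ close to $1/2$.

When the sets $[f>g]$ are unions of a bounded number of intervals, one may take $s=1$, and Proposition 4 gives back the threshold $1/2$ of [15].

### 3.3. Optimality

The exponent $1/2$ in Theorem 3 cannot be increased.

**Theorem 5.** *Let $s>1/2$. There are sets $A_k\subset[0,1/2]$ and numbers $h_k\to0$ with the following properties.*

*(i) Each $A_k$ is a finite union of closed intervals of length $h_k$, and $|A_k|\ge h_k^s$. The smallest gap between these intervals, divided by $h_k$, tends to infinity.*

*(ii) The class $\{\lambda A_k+t:\ k\ge1,\ \lambda>0,\ t\in\mathbb R\}$ has finite VC dimension.*

Indeed, $|A_k\triangle(A_k+h_k)|=2|A_k|$ for large $k$, so this class is not $s'$-smooth for any $s'>s$.

These sets also limit every estimator, even when the model is exact. Take $d=1$, and suppose that $Q^\star$ is continuously differentiable with
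$$|Q^\star(t)|+|(Q^\star)'(t)|\le\kappa'(1+|t|)^{-\beta}\qquad\text{for all }t\in\mathbb R. \tag{2}$$
The Gamma law satisfies both (2) and Assumption 1. Set
$$R_n(\mathcal F)=\inf_{\hat f}\ \sup_{f_0\in\mathcal F,\ \|f_0\|_\infty\le1}\mathbb E\,d_1(f_0,\hat f).$$

**Theorem 6.** *Suppose that $d=1$ and that (2) holds with $\beta\ge1/4$. For each $\gamma>1/(1+4\beta)$, there is a model $\mathcal F$ satisfying Assumption 2 such that*
$$\limsup_{n\to\infty}n^{\gamma}R_n(\mathcal F)=\infty.$$
*In particular, if $\beta>1/4$, some model satisfying Assumption 2 cannot be estimated at the rate $n^{-1/2}$.*

Finally, the invariance cannot be removed from Assumption 2.

**Proposition 7.** *Suppose that $d=1$ and that (2) holds for some $\beta>0$. For each positive sequence $r_n\to0$, there is a model whose Yatracos class has VC dimension at most 2 and such that $\limsup_n R_n(\mathcal F)/r_n=\infty$.*

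## 4. Estimation procedure

We work in the setting of Proposition 4. Let $\mathcal F'$ be a countable $d_1$-dense subset of $\mathcal F$, and let
$$\Phi=\big\{2\cdot\mathbf 1_{[f>g]\cap\Omega}-\mathbf 1_\Omega:\ f,g\in\mathcal F'\big\}.$$

**Step 1.** If $\beta<s/2$, let $S$ be the identity. Otherwise, let $S\psi=K_h*\psi$. Here $K$ is a smooth compactly supported density, $K_h=h^{-d}K(\cdot/h)$, and $h=n^{-1/(s+2\beta)}$.

**Step 2.** By [10], for each $j\ge0$ there is a $2^{-j}$-net $\Phi_j\subset\Phi$ for the $\mathbb L^2$ norm with $\log|\Phi_j|\le C(j+1)$. Let $\varphi_j$ be a point of $\Phi_j$ nearest to $\varphi\in\Phi$. Put $\varphi_{-1}=0$ and $\Phi_{-1}=\{0\}$. Let $k_j$ be the smallest odd integer not less than $j+3+\log(|\Phi_j||\Phi_{j-1}|)$, and set
$$\hat P(\varphi)=\sum_{j\ge0}\hat m_{k_j}\big(S(\varphi_j-\varphi_{j-1})\big).$$
Only finitely many terms are non-zero.

**Step 3.** Define
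$$\Gamma(f)=\sup_{\varphi\in\Phi}\Big|\int\varphi f-\hat P(\varphi)\Big| .$$
Let $\hat f$ be the first element of $\mathcal F'$, in a fixed enumeration, such that $\Gamma(\hat f)\le\inf_{\mathcal F'}\Gamma+1/n$.

The procedure requires no bound on $f_0$ or on $f_0*Q$. We make no claim about its computational cost.

## 5. Proofs

### 5.1. Proof of Proposition 1

The function $x\mapsto\int Z_\psi(x+e)\,Q(de)$ has Fourier transform $\psi^\star$, so it equals $\psi$ almost everywhere. Moreover,
$$\mathbb E\,Z_\psi(Y)^2\le M\|Z_\psi\|_2^2\le M\kappa^2\max_{\psi\in\Psi}\|\psi\|_{H^\beta}^2=:\sigma^2 .$$
By Fubini's theorem, $\mathbb E Z_\psi(Y)=\int\psi f_0$. In particular $|\int\psi f_0|\le\sigma$, which settles the case $k>n$.

Let $k\le n$ and $u\ge8$. A block average deviates from its mean by more than $u\sigma\sqrt{k/n}$ with probability at most $2/u^2$. The median therefore does so with probability at most $2^k(2/u^2)^{k/2}$. A union bound over $\Psi$ gives a probability of at most $(8/u)^k\le(8/u)^3$. Integrating in $u$ yields the constant $8+4=12$. ∎

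### 5.2. Proof of Proposition 4

Apply (1) one coordinate at a time, and add the contribution of the boundary of $\Omega$. This gives, for all $\varphi\in\Phi$ and $v\in\mathbb R^d$,
$$\tfrac12\|\varphi-\varphi(\cdot-v)\|_2^2\le\|\varphi-\varphi(\cdot-v)\|_1\le C\min(|v|^s,1). \tag{3}$$
For $0<r'<1$, the quantity $\|\varphi\|_{H^{r'}}^2$ is equivalent to
$$\|\varphi\|_2^2+\int\|\varphi-\varphi(\cdot-v)\|_2^2\,|v|^{-d-2r'}dv .$$
Hence $\Phi$ is bounded in $H^{r'}$ for every $r'<s/2$.

Fix $0<r<r'<s/2$, with $r=\beta$ if $\beta<s/2$. Then $\|S\psi\|_{H^\beta}\le B\|\psi\|_{H^r}$, where $B=1$ if $\beta<s/2$ and $B=Ch^{r-\beta}$ otherwise. Since $\|\varphi_j-\varphi_{j-1}\|_2\le3\cdot2^{-j}$, Hölder's inequality gives
$$\|\varphi_j-\varphi_{j-1}\|_{H^r}\le C\,2^{-j(1-r/r')}.$$

The functions $\varphi_j$ are bounded by 1 and converge to $\varphi$ in measure, so $\int(S\varphi_j)f_0\to\int(S\varphi)f_0$. With $M=\|f_0*Q\|_\infty$, Proposition 1 then yields
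$$\mathbb E\sup_{\varphi\in\Phi}\Big|\hat P(\varphi)-\int(S\varphi)f_0\Big|\le CB\sqrt{\frac Mn}\sum_{j\ge0}2^{-j(1-r/r')}\sqrt{j+1}\le CB\sqrt{\frac Mn}.$$

Let $\Delta=\sup_{\varphi\in\Phi}|\hat P(\varphi)-\int\varphi f_0|$. If $\beta<s/2$, we have shown that $\mathbb E\Delta\le C\sqrt{M/n}$. Otherwise, (3) gives $\|S\varphi-\varphi\|_1\le Ch^s$. Since $M\le\|f_0\|_\infty$, we get
$$\mathbb E\Delta\le C(1+\|f_0\|_\infty)\big(h^s+h^{r-\beta}n^{-1/2}\big)\le C(1+\|f_0\|_\infty)\,n^{-(s/2+r)/(s+2\beta)} .$$
The last exponent exceeds $\gamma$ when $r$ is close to $s/2$.

Finally, let $f\in\mathcal F'$, and let $\varphi\in\Phi$ be the function attached to $[\hat f>f]$. Then
$$d_1(\hat f,f)=\int\varphi(\hat f-f)\le\Gamma(\hat f)+\Gamma(f)\le2\Gamma(f)+\frac1n\le2d_1(f_0,f)+2\Delta+\frac1n .$$
The triangle inequality and the density of $\mathcal F'$ complete the proof. ∎

### 5.3. Proof of Theorem 3

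It suffices to treat $d=1$. Indeed, the trace of $\mathcal A$ on the $i$-th coordinate axis is an invariant VC class of Borel subsets of $\mathbb R$. By translation invariance, this trace contains every section of every $A\in\mathcal A$ in the direction $e_i$. So (1) follows from the one-dimensional case by Fubini's theorem.

Let then $\mathcal A$ be an invariant class on $\mathbb R$ that is not $s$-smooth, for some $s\in(0,1/2)$. We shall show that its VC dimension is infinite. Fix
$$\tfrac12<a<\alpha<1-s .$$

Here is the plan. The failure of (1) produces measures of dimension greater than $1/2$ along which members of $\mathcal A$ and their complements are finely interlaced. Two such measures intersect when they are in generic relative position, and this allows a member of $\mathcal A$ to split a set that one of them charges. The difficulty is to split arbitrarily many small sets at once with an affine map, which has only two parameters. We overcome it by finding an approximately self-similar measure (Claim 3). This lets us trade one of the two measures for a convolution of arbitrarily many copies, and eventually for Lebesgue measure (Claim 4).

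**Energies.** Let $\mathcal E_1$ be the set of finite, positive, compactly supported measures on $\mathbb R$ with $I_a(\mu)<\infty$, where
$$I_t(\mu)=\iint|z-z'|^{-t}\,\mu(dz)\,\overline{\mu}(dz').$$
Let $\mathcal E_2$ be the analogous set on $\mathbb R^2$, with $I_1$ in place of $I_a$. On their complex linear spans we use the norms $\|\cdot\|=I_a^{1/2}$ and $\|\cdot\|=I_1^{1/2}$ respectively. Recall from [17, Lemma 12.12] that in $\mathbb R^k$, for $0<t<k$,
$$I_t(\mu)=c_{t,k}\int|\mu^\star(\xi)|^2|\xi|^{t-k}\,d\xi. \tag{4}$$

Unless stated otherwise, convergence refers to these norms. A *submeasure* of $\mu$ is a positive measure bounded by a multiple of $\mu$. A *cutoff* is a continuous, non-negative, compactly supported function.

**Claim 1.** *Let $t=a$ on $\mathcal E_1$ and $t=1$ on $\mathcal E_2$.*

*(a) If $\mu_n\to\mu$, then $\mu_n\to\mu$ vaguely and*
$$\lim_{r\to0}\limsup_n\iint_{|z-z'|\le r}|z-z'|^{-t}\,\mu_n(dz)\mu_n(dz')=0. \tag{5}$$

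*(b) If the $\mu_n$ are supported in a common compact set, converge weakly to $\mu$ and satisfy (5), then $\mu_n\to\mu$. Condition (5) holds if $\sup_n I_{t'}(\mu_n)<\infty$ for some $t'>t$.*

*(c) Multiplication by a cutoff is continuous. Every submeasure of $\mu$ is a limit of products of $\mu$ with cutoffs.*

*Proof.* Write $k=|z-z'|^{-t}$ and $k_r=\min(k,r^{-t})$.

(a) By (4) and the Cauchy–Schwarz inequality, the integrals of smooth compactly supported functions converge. Positivity then gives vague convergence, and hence $\liminf\iint k_r\,d\mu_nd\mu_n\ge\iint k_r\,d\mu\, d\mu$. Since $I_t(\mu_n)\to I_t(\mu)$,
$$\limsup_n\iint(k-k_r)\,d\mu_nd\mu_n\le\iint(k-k_r)\,d\mu\, d\mu .$$
The right-hand side tends to 0 with $r$, and $k\le C(k-k_r)$ when $|z-z'|\le r/2$. This proves (5).

(b) We have
$$\|\mu_n-\mu\|^2\le\iint k_r\,d(\mu_n-\mu)\,d(\mu_n-\mu)+\iint(k-k_r)\,(d\mu_nd\mu_n+d\mu\, d\mu).$$
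Let $n\to\infty$ and then $r\to0$. The last assertion follows from $k\le r^{t'-t}|z-z'|^{-t'}$ for $|z-z'|\le r$.

(c) The first statement follows from (a) and (b). For the second, approximate the density of the submeasure $\mu$-almost everywhere by uniformly bounded cutoffs, and apply (b). ∎

**A minimal family.** Let $\theta\in(a,\alpha]$. A measure on $\mathbb R$ is *$\theta$-regular with constant $C$* if $\mu(I)\le C|I|^\theta$ for every interval $I$. Let $\mathcal R(\theta,C)$ be the set of probability measures on $[0,1]$ with this property. It is weakly compact, and $I_t$ is bounded on it for each $t<\theta$. By Claim 1(b), it is compact in norm.

A subset of $\mathcal E_1$ is *stable* if it is closed and is preserved by increasing affine maps and by multiplication by cutoffs. By Claim 1(c), it then contains all submeasures of its members. A stable family is *large* if it contains a non-zero $\theta$-regular measure for every $\theta\in(a,\alpha)$.

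A large family meets $\mathcal R(\theta,6)$ for every $\theta\in(a,\alpha)$. To see this, take a non-zero $\theta$-regular member $\mu$, and a dyadic interval $J$ for which $\mu(J)/|J|^\theta$ is at least half of its supremum over dyadic intervals. Restrict $\mu$ to $J$, map $J$ onto $[0,1)$ and normalize. The resulting measure satisfies the regularity bound with constant 2 on dyadic intervals. Since every interval is covered by three dyadic intervals that are no longer than itself, it belongs to $\mathcal R(\theta,6)$.

Let $\mathcal M^+$ be the set of $\mu\in\mathcal E_1$ with the following property. For each $\delta>0$, there are $A\in\mathcal A$ and bounded, compactly supported, non-negative Borel functions $u_0,u_1$ such that
$$u_0=0\text{ on }A,\qquad u_1=0\text{ outside }A,\qquad\|u_i(y)\,dy-\mu\|<\delta\quad(i=0,1).$$

**Claim 2.** *$\mathcal M^+$ contains a large stable family $\mathcal M$ that has no proper large stable subfamily.*

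*Proof.* The family $\mathcal M^+$ is stable, by the invariance of $\mathcal A$ and Claim 1(c). We check that it is large.

As (1) fails, there are $A_k\in\mathcal A$ and $h_k\to0$ such that $D_k=(A_k\triangle(A_k+h_k))\cap[0,1)$ has measure at least $h_k^s$. Let $J_k$ maximize $|D_k\cap J|/|J|^\alpha$ over dyadic $J\subset[0,1)$. The maximum exists because this ratio is at most $|J|^{1-\alpha}$. For the same reason $|J_k|^{1-\alpha}\ge h_k^s$. As $s<1-\alpha$, it follows that $h_k'=h_k/|J_k|\to0$.

Map $J_k$ affinely onto $[0,1)$. Let $A_k'\in\mathcal A$ be the image of $A_k$, and let $\nu_k$ be the uniform distribution on the image of $D_k\cap J_k$. Then $\nu_k\in\mathcal R(\alpha,6)$, and we may assume that $\nu_k\to\mu\in\mathcal R(\alpha,6)$.

For $\nu_k$-almost every $y$, exactly one of $y$ and $y-h_k'$ belongs to $A_k'$. Sending $y$ to that point maps $\nu_k$ to a measure with a bounded density carried by $A_k'$. Sending $y$ to the other point gives such a measure carried by the complement. Both are $\alpha$-regular with constant 12, and both tend weakly to $\mu$. By Claim 1(b), $\mu\in\mathcal M^+$. So $\mathcal M^+$ is large.

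By compactness of the sets $\mathcal R(\theta,6)$, the intersection of a chain of large stable families is large and stable. Zorn's lemma gives $\mathcal M$. ∎

Write $\nu^{c,\rho}$ for the image of $\nu$ under $x\mapsto c+\rho x$. A *comb of width $\rho$* is a finite sum $\sum_c p_c\,\nu_c^{c,\rho}$ with $p_c>0$. The $\nu_c$ are probability measures on $[0,1]$, called its *teeth*.

**Claim 3.** *For each $\theta\in(a,\alpha)$, there are $C_\theta<\infty$, a measure $\nu\in\mathcal M\cap\mathcal R(\theta,C_\theta)$ and combs $\mu_n\in\mathcal M$ such that:*

- *the $\mu_n$ are supported in a common compact set, and $\mu_n\to\nu$;*
- *their widths tend to 0;*
- *their teeth lie in $\mathcal R(\theta,C_\theta)$ and converge uniformly to $\nu$.*

*Proof.* Put $c_0=(\alpha-\theta)^2/20$, $C_\theta=6/c_0$ and $\mathcal K=\mathcal M\cap\mathcal R(\theta,C_\theta)$. The set $\mathcal K$ is compact.

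For $\nu\in\mathcal K$ and $\eta>0$, consider sequences of combs in $\mathcal M$ whose widths tend to 0 and whose teeth lie in $\mathcal K$ within distance $\eta$ of $\nu$. Let $\mathcal N(\nu,\eta)\subset\mathcal M$ be the set of their limits.

This family is stable. It is closed by a diagonal argument, and it is preserved by increasing affine maps. Suppose that such combs $\mu_n$ tend to $\mu$, and let $\chi$ be a cutoff. Replace each weight $p_c$ by $\chi(c)p_c$ and discard the zero terms. The new combs are bounded by $\|\chi\|_\infty\mu_n$, so they belong to $\mathcal M$ and satisfy (5). They are supported in a common compact set and tend weakly to $\chi\mu$. By Claim 1(b), they tend to $\chi\mu$.

Fix $\eta>0$ and a finite $\eta$-net $\mathcal K_\eta\subset\mathcal K$. We show that $\mathcal N(\nu,\eta)$ is large for some $\nu\in\mathcal K_\eta$. The first step is a form of Pliss's lemma [19].

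Take $\theta'\in[(\theta+\alpha)/2,\alpha)$ and $\mu\in\mathcal M\cap\mathcal R(\theta',6)$. Let $J_j(x)$ be the dyadic interval of length $2^{-j}$ containing $x$. For $\mu$-almost every $x$, define
$$l_j=-\log_2\mu(J_j(x))-\theta j,\qquad m_j=\min_{i\ge j}l_i,\qquad b_j=\log_2\frac{\mu(J_j(x))}{\mu(J_{j+1}(x))},$$
and let $E_j=\{x:\ l_j=m_j\}$.

Regularity gives $m_N\ge(\theta'-\theta)N-3$, while $m_0\le0$. Outside $E_j$ we have $m_{j+1}=m_j$. On $E_j$ we have $m_{j+1}-m_j\le l_{j+1}-l_j\le b_j$. Also,
$$\int b_j^2\,d\mu\le2\max_{0<p\le1}p\,(\log_2p)^2\le4 .$$
Summing over $j$ and using the Cauchy–Schwarz inequality,
$$(\theta'-\theta)N-3\le\sum_{j<N}\int_{E_j}b_j\,d\mu\le2\sum_{j<N}\mu(E_j)^{1/2}.$$
Since $2\sqrt{c_0}<\theta'-\theta$, we have $\mu(E_j)\ge c_0$ for infinitely many $j$.

For such a $j$, keep the dyadic intervals $J$ of length $2^{-j}$ for which $\mu(E_j\cap J)\ge c_0\mu(J)/2>0$. The corresponding sets $E_j\cap J$ have total mass at least $c_0/2$. If a dyadic interval $J'\subset J$ meets $E_j$, then by the definition of $E_j$,
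$$\mu(J')\le\mu(J)\,(|J'|/|J|)^\theta .$$
Hence the restriction of $\mu$ to $E_j\cap J$, once rescaled to $[0,1)$ and normalized, belongs to $\mathcal K$.

Group the intervals that we kept according to the point of $\mathcal K_\eta$ nearest to this rescaled measure. For some $\nu\in\mathcal K_\eta$ and infinitely many $j$, the group of $\nu$ provides a comb with three properties: it has width $2^{-j}$, it is bounded by $\mu$, and its mass is at least $c_0/(2|\mathcal K_\eta|)$. By Claim 1(b), a subsequence of these combs converges. The limit is a non-zero $\theta'$-regular element of $\mathcal N(\nu,\eta)$.

Since $\mathcal K_\eta$ is finite, a single point $\nu_\eta$ serves for a sequence of values of $\theta'$ tending to $\alpha$. So $\mathcal N(\nu_\eta,\eta)$ is large, and by minimality it equals $\mathcal M$.

Let $\nu\in\mathcal K$ be a limit point of $\nu_\eta$ as $\eta\to0$. It belongs to every $\mathcal N(\nu_\eta,\eta)$, and a diagonal choice gives the combs $\mu_n$. To confine their supports, modify the weights as above with a cutoff equal to 1 on $[0,1]$. ∎

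**Measures in the plane.** An *elementary pair* consists of two measures
$$\pi_i=p_i(x,y)\,\mu(dx)\,dy,\qquad i=0,1.$$
Here $\mu\in\mathcal M$, and $p_0,p_1$ are bounded, compactly supported, non-negative Borel functions such that, for some $A\in\mathcal A$ and $u\ge0$,
$$p_1(x,y)>0\ \Rightarrow\ y+ux\in A,\qquad p_0(x,y)>0\ \Rightarrow\ y+ux\notin A. \tag{6}$$
Let $\mathcal P$ be the set of $\pi\in\mathcal E_2$ for which there is a sequence of elementary pairs with both components tending to $\pi$.

The set $\mathcal P$ is closed. By Claim 1(c), it contains all submeasures of its members. It is also preserved by the maps
$$(x,y)\mapsto(\lambda x+t,\ \lambda'y-vx+t'),\qquad\lambda,\lambda'>0,\quad v\ge0,\quad t,t'\in\mathbb R. \tag{7}$$
Indeed, these maps act continuously by (4). They send elementary pairs to elementary pairs, with $u$ replaced by $(v+\lambda'u)/\lambda$ and $A$ by a translate of $\lambda'A$.

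We shall use several times the inequality
$$I_{2a}(\mu\otimes\sigma)\le I_a(\mu)\,I_a(\sigma), \tag{8}$$
which follows from $|z-z'|^{2}\ge|x-x'|\,|y-y'|$. Since $2a>1$, a bound on $I_{2a}$ gives (5) in the plane. This is where the exponent $1/2$ enters the proof.

**Claim 4.** *For all $\mu\in\mathcal M$ and $T>0$, the measure $\mu\otimes\mathbf 1_{[-T,T]}(y)\,dy$ belongs to $\mathcal P$.*

*Proof.* Let $\check\mu$ be the image of $\mu$ under $x\mapsto-x$. For an integer $R\ge0$, set
$$\mathcal S_R=\{\mu\in\mathcal M:\ \mu\otimes(\mu*\check\mu^{*R})\in\mathcal P\}.$$

Each $\mathcal S_R$ is stable. It is preserved by increasing affine maps, by (7). It contains submeasures of its members, because $\mathcal P$ does. Suppose now that $\mu_n\in\mathcal S_R$ and $\mu_n\to\mu$. After multiplication by a cutoff, we may assume that the supports lie in a common compact set. By (4), convolution with a measure of bounded mass multiplies $I_a$ by at most a constant. By (8) and Claim 1(b), the product measures converge, and $\mu\in\mathcal S_R$.

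We prove by induction that $\mathcal S_R=\mathcal M$.

Let $\mu\in\mathcal M$, and let $u_0,u_1$ be as in the definition of $\mathcal M^+$. After multiplication by a cutoff, their supports stay in a fixed compact set. The measures $\mu\otimes u_i(y)dy$ form an elementary pair. By (8) and Claim 1(b), they tend to $\mu\otimes\mu$ as $\delta\to0$. So $\mathcal S_0=\mathcal M$.

Suppose that $\mathcal S_R=\mathcal M$. Fix $\theta\in(a,\alpha)$, and take $\nu$ and $\mu_n=\sum_cp_c\nu_c^{c,\rho}$ from Claim 3. We omit the index $n$ on the right-hand side. Let $c_*$ be one of the points $c$. The measure
$$\sum_cp_c\ \nu_c^{c,\rho}\otimes\Big(\nu_c^{c,\rho}*\big[(\nu_{c_*}^{c_*,\rho})^{\vee}\big]^{*R}\Big),$$
where $\vee$ also denotes reflection, is a submeasure of $\mu_n\otimes(\mu_n*\check\mu_n^{*R})$. It therefore lies in $\mathcal P$. So does its image $\pi_n$ under
$$(x,y)\mapsto\big(x,\ (y-x+Rc_*)/\rho\big).$$
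Explicitly,
$$\pi_n=\sum_cp_c\,\mathrm{Law}\big(c+\rho U_c,\ \ U_c'-U_c-V_1-\dots-V_R\big),$$
where all the variables are independent, $U_c$ and $U_c'$ have law $\nu_c$, and the $V_i$ have law $\nu_{c_*}$.

The $\pi_n$ are supported in a common compact set. We have $\rho\to0$, the measures $\sum_cp_c\delta_c$ tend weakly to $\nu$, and the teeth tend uniformly to $\nu$. Hence $\pi_n$ tends weakly to $\nu\otimes(\nu*\check\nu^{*(R+1)})$.

Given $c$, $U_c$ and the $V_i$, the second coordinate has a $\theta$-regular law with constant $C_\theta$, thanks to $U_c'$. The integral of $|y-y'|^{-a}$ against such a law is bounded uniformly in $y'$. The first marginal of $\pi_n$ is $\mu_n$, so
$$I_{2a}(\pi_n)\le C\,I_a(\mu_n)\le C.$$
By Claim 1(b), $\pi_n$ converges in norm, and $\nu\in\mathcal S_{R+1}$. As $\theta$ was arbitrary, $\mathcal S_{R+1}$ is large. By minimality, it equals $\mathcal M$.

Now take $\mu\in\mathcal M\cap\mathcal R(\theta,6)$. Let $U,V_1,V_2,\dots$ be independent with law $\mu$, and put $\Sigma_R=V_1+\dots+V_R$. Let $\sigma_R$ be the law of $U-\Sigma_R$, centred and scaled to have variance 1. By (7), $\mu\otimes\sigma_R\in\mathcal P$.

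The Berry–Esseen theorem gives $\mathbb P(\Sigma_R\in I)\le C\max(|I|,1)/\sqrt R$ for every interval $I$. Hence $\mathbb P(U-\Sigma_R\in I)\le C|I|/\sqrt R$ if $|I|\ge1$. If $|I|\le1$, then
$$\mathbb P(U-\Sigma_R\in I)\le6|I|^\theta\,\mathbb P\big(\Sigma_R\in[0,1]-I\big)\le C|I|^\theta/\sqrt R .$$
So the $\sigma_R$ are $\theta$-regular with a constant independent of $R$.

The $\sigma_R$ tend weakly to the standard normal law $\mathsf N$. By (8) and Claim 1(b), $\mu\otimes\chi\mathsf N\in\mathcal P$ for every cutoff $\chi$. Passing to a submeasure gives $\mu\otimes\mathbf 1_{[-T,T]}dy\in\mathcal P$.

The set of $\mu\in\mathcal M$ with this last property is stable, by the argument used for $\mathcal S_R$. We have just seen that it is large, so it equals $\mathcal M$. ∎

**Splitting.** Say that a finite family $\mathcal W$ of bounded Borel sets is *charged* if there is $\mu\in\mathcal M$ such that the set
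$$\mathcal T=\{t\in\mathbb R:\ \mu(W-t)>0\text{ for all }W\in\mathcal W\}$$
has positive Lebesgue measure.

**Claim 5.** *If $\mathcal W$ is charged, there is $A\in\mathcal A$ such that the family $\{W\cap A,\ W\setminus A:\ W\in\mathcal W\}$ is charged.*

*Proof.* Let $\mu$ and $\mathcal T$ be as in the definition. Put $\pi=\mu\otimes\mathbf 1_{[-T,T]}dy$, with $T=1+\max_{x\in\operatorname{supp}\mu}|x|$.

By Claim 4, there are elementary pairs $\pi_{i,n}=p_{i,n}(x,y)\,\mu_n(dx)\,dy$ with $\pi_{i,n}\to\pi$ for $i=0,1$. Denote by $A_n$ and $u_n$ the associated set and slope in (6). We may assume that all the supports lie in a common compact set.

For $W\in\mathcal W$, define
$$G_{W,i,n}(t,\lambda,b)=\int\mathbf 1_W(x+t)\,p_{i,n}(x,\lambda x+b)\,\mu_n(dx).$$
Define $G_W$ in the same way from $\pi$. Then $G_W(t,\lambda,b)=\mu(W-t)$ for $\lambda,b\in[0,1]$.

The Fourier transform of $G_{W,i,n}$ in the variables $(t,b)$, at the point $(\tau,\xi)$, is $\mathbf 1_W^\star(\tau)\,\pi_{i,n}^\star(-\tau-\lambda\xi,\xi)$. By Plancherel's theorem,
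$$\int_{\mathbb R}\int_0^1\int_{\mathbb R}|G_{W,i,n}-G_W|^2\,dt\,d\lambda\,db=\frac1{4\pi^2}\int|\mathbf 1_W^\star(\tau)|^2H_n(\tau)\,d\tau, \tag{9}$$
where
$$H_n(\tau)=\int_0^1\int_{\mathbb R}\big|(\pi_{i,n}-\pi)^\star(-\tau-\lambda\xi,\xi)\big|^2\,d\xi\,d\lambda .$$

Substitute $\zeta=-\lambda\xi$, so that $|\zeta|\le|\xi|$. By (4),
$$H_n(\tau)\le\sqrt2\iint\frac{|(\pi_{i,n}-\pi)^\star(\zeta-\tau,\xi)|^2}{|(\zeta,\xi)|}\,d\zeta\,d\xi=C\,\big\|e^{-\sqrt{-1}\,\tau x}(\pi_{i,n}-\pi)\big\|^2 .$$
The energy kernel is positive, so the right-hand side is at most $C(\|\pi_{i,n}\|+\|\pi\|)^2$. This is bounded in $n$ and $\tau$. On the common support, the exponential is a linear combination of four cutoffs, so $H_n(\tau)\to0$ for each $\tau$ by Claim 1(c). By dominated convergence, (9) tends to 0.

All the functions $G_W$ are positive on $\mathcal T\times(0,1]\times[0,1]$, which has positive finite measure. Hence, for some $n$, all the $G_{W,i,n}$ are positive on a common subset of it with positive measure.

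Change variables by setting $b'=b-(\lambda+u_n)t$, which preserves measure. By Fubini's theorem, there are $\lambda>0$ and $b'$ such that all the $G_{W,i,n}$ are positive for a set of $t$ of positive measure. Put
$$A=\{z\in\mathbb R:\ (\lambda+u_n)z+b'\in A_n\}\in\mathcal A .$$
Then $x+t\in A$ if and only if $(\lambda x+b)+u_nx\in A_n$. By (6), for these values of $t$ and all $W\in\mathcal W$,
$$\mu_n\big((W\cap A)-t\big)>0\qquad\text{and}\qquad\mu_n\big((W\setminus A)-t\big)>0 .$$
Since $\mu_n\in\mathcal M$, the new family is charged. ∎

*End of the proof of Theorem 3.* The family $\{[0,1]\}$ is charged, and the members of a charged family are non-empty. Let $m\ge1$. Applying Claim 5 repeatedly, we obtain $2^m$ sets of $\mathcal A$ such that every intersection formed by choosing each set or its complement is non-empty.

Index these sets as $B_S$, with $S\subset\{1,\dots,m\}$. For each $j\le m$, choose a point $x_j$ that lies in $B_S$ exactly when $j\in S$. Then $\{x_1,\dots,x_m\}$ is shattered. So $\mathcal A$ has infinite VC dimension. ∎

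### 5.4. Proof of Theorem 5

Choose $\tau\in(0,1/2)$ and $\eta\in(0,1)$ such that $s_0:=1-\tau/(1+\eta)<s$. Set $\rho=2^{-1/\tau}$, so that $\rho<1/4$. For a finite or infinite binary word $w$, let
$$x_w=\sum_i w_i(1-\rho)\rho^{i-1}.$$
These points form a self-similar Cantor set $\mathsf K\subset[0,1]$ of dimension $\tau$. We use the following standard property of $\mathsf K$.

(K) If $F$ is an increasing affine image of $\mathsf K$ and $0<r\le R$, then the $r$-neighbourhood of $F$ fills a proportion at most $C(r/R)^{1-\tau}$ of any interval of length $R$.

Fix an integer $V>8/\eta$. The *shape* of a tuple $x_1\le\dots\le x_V$ with $x_1<x_V$ is the vector $((x_i-x_1)/(x_V-x_1))_{i\le V}$. Let $\mathcal S$ be the set of shapes of tuples in $\mathsf K$ with $x_V-x_1\ge1/2$. It is compact.

**A random perturbation of $\mathsf K$.** Let $\delta\in(0,1/100)$, and let $D,J$ be positive integers. Put $\ell=\rho^{JD}$ and $h=\ell^{1+\eta}$, so that $h/\ell\le h^{\eta/2}$. We always take $J$ large enough that $h\le\delta\ell$.

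The words of length $jD$ form *generation* $j$, for $0\le j\le J$. Attach to all these words independent variables $U_w$, uniform on $[0,1]$. For $w$ in generation $j$, set
$$z_w=x_w+\delta\sum_{i<j}\rho^{iD}U_{w|iD},$$
where $w|iD$ is the prefix of $w$ of length $iD$. For $w$ in generation $J$, define the *slot* $z_w+[0,2\delta\ell]$ and, inside it, the *leaf*
$$I_w=z_w+\delta\ell U_w+[0,h].$$
Let $A\subset[0,2]$ be the union of the leaves.

Consider two or more words of generation $J$ whose longest common prefix has length $i$. The corresponding points $x_w$ span a length of at least $(1-2\rho)\rho^i\ge\rho^i/2$. Each point of the slot of $w$ equals $x_w$, plus a shift common to all these words, plus an error in $[0,\delta\rho^i]$.

This has two consequences. First, distinct slots are more than $\ell$ apart, so
$$|A|=2^{JD}h=h^{s_0}.$$
Second, by the self-similarity of $\mathsf K$:

(P1) Any $V$ points lying in distinct leaves have a shape within $C\delta$ of $\mathcal S$.

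We now show that two more properties hold with high probability.

**Claim 6.** *For each $\delta$, there is $D$ such that the following holds with probability tending to 1 as $J\to\infty$.*

*(P2) No $V$ points lying in distinct leaves have their shape in $\mathcal S$.*

*Proof.* If (P2) fails, then $V$ leaves meet $\lambda\mathsf K+b$ for some $\lambda\in(0,4]$ and $b\in[-4,2]$. Round $\lambda$ and $b$ up to multiples of $h$. We find that $V$ leaves lie within $2h$ of one of $O(h^{-2})$ fixed affine images $F$ of $\mathsf K$. It suffices to show that this event has probability $o(h^2)$, uniformly in $F$.

Call a word $w$ of generation $j$ *alive* if the interval $z_w+[0,2\rho^{jD}]$ lies within distance $2h$ of $F$. These intervals decrease along each branch of the tree, and they contain the corresponding leaves. So the parent of a live word is alive. Let $N_j$ be the number of live words in generation $j$.

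Condition on the variables of the generations before $j$. Let $w'$ be a child of a word $w$ of generation $j$. Then $z_{w'}$ is uniform on an interval of length $\delta\rho^{jD}$, and $w'$ can be alive only if $z_{w'}$ is within $4\rho^{(j+1)D}$ of $F$. By (K), for $D$ large, the expected number of live children of $w$ is at most
$$C\,2^D(\rho^D/\delta)^{1-\tau}=C\,\rho^{D(1-2\tau)}\delta^{\tau-1}.$$
Because $\tau<1/2$, we can fix $D$ so that this is at most $1/2$.

The numbers of live children of different words are conditionally independent and bounded by $2^D$. Let $\omega=2^{-D}$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E e^{\omega N_{j+1}}\le\mathbb E e^{\omega N_j}\le\dots\le e .$$
Hence $\mathbb P(N_J>J^2)\le e^{1-\omega J^2}$.

Finally, condition on the generations before $J$. By (K), the leaves of the live words lie within $2h$ of $F$ independently, each with probability at most $C(h/(\delta\ell))^{1-\tau}\le C_\delta h^{\eta/4}$. The probability to be bounded is therefore at most
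$$e^{1-\omega J^2}+(C_\delta J^2h^{\eta/4})^V .$$
This is $o(h^2)$, because $\log(1/h)$ is proportional to $J$ and $V>8/\eta$. ∎

**Claim 7.** *There is an integer $N$, depending only on $\eta$, such that the following holds with probability tending to 1 as $J\to\infty$.*

*(P3) The increasing affine images of $A$ shatter no set of $N$ points.*

*Proof.* We use the sign pattern theorem [16, Theorem 6.2.1]: $P$ real polynomials of degree at most 2 in $k\le P$ variables have at most $(100P)^k$ sign patterns. The way we compare it with the number of binary matrices comes from [2].

Let $L=\lceil8N/\eta\rceil$. Consider arrays $(\lambda_jx_i+b_j)_{i,j\le N}$, which depend on $3N$ real parameters. Cover $[0,2]$ by $O(1/h)$ consecutive cells of length $h$. The set of cells met by an array takes at most $C_Nh^{-3N}$ values.

Fix one such set of cells, and condition on the slots. Each cell meets at most one slot, and the leaves are placed independently in their slots. So the probability that these cells meet $L$ or more leaves is at most
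$$C_{N,\delta}(h/\ell)^L\le C_{N,\delta}\,h^{4N}.$$
Hence, with probability tending to 1, every array meets fewer than $L$ leaves.

On this event, each matrix $(\mathbf 1_A(\lambda_jx_i+b_j))_{i,j\le N}$ is unchanged when $A$ is replaced by a suitable union of $L$ closed intervals. Treat the endpoints of these intervals as $2L$ further variables. The number of such matrices is then at most
$$(200N^2L)^{3N+2L}.$$
This is less than $2^{N^2}$ when $N$ is large in terms of $\eta$. If $N$ points were shattered, all $2^{N^2}$ binary matrices would occur. ∎

**The sequence.** We construct sets $A_1,A_2,\dots$ satisfying (P1)–(P3), with parameters $\delta_k,D_k,J_k$ and with leaf lengths tending to 0.

For each $A_j$, the shapes of $V$-tuples in distinct leaves form a compact set. By (P2), it is at positive distance from $\mathcal S$. By (P1), we can therefore choose $\delta_k$ so small that no such shape for $A_k$ is also one for an earlier $A_j$.

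Suppose that the affine images of the $A_k$ shatter points $x_1<\dots<x_{2V-1+N}$. Consider the $2^N$ patterns that begin with $1,0,1,\dots,0,1$ on the first $2V-1$ points. In a set realizing such a pattern, $x_1,x_3,\dots,x_{2V-1}$ lie in distinct leaves. Their shape determines $k$. So all these patterns are realized by images of a single $A_k$, which contradicts (P3). This proves (ii).

To finish, replace each $A_k$ by $A_k/4$. Since $s_0<s$ and $\ell/h\to\infty$, property (i) holds after finitely many terms are discarded. ∎

### 5.5. Proofs of Theorem 6 and Proposition 7

Let $g$ be the Cauchy density, and let $p\ge\beta+1$ be an integer. Suppose that $h\le1$ and that the sets $A+jh$, $0\le j\le p$, lie in $[0,1]$ and are disjoint up to null sets. Put
$$u=2^{-p}\sum_{j=0}^p(-1)^j\binom pj\mathbf 1_{A+jh},\qquad f_{A,h}=g+u/7 .$$
We have $|u|\le1$ and $\int u=0$, and $g>1/7$ on $[0,1]$. So $f_{A,h}$ is a density bounded by 1, and
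$$d_1(f_{A,h},g)=|A|/7 .$$

Moreover, $u^\star(t)=m(ht)\mathbf 1_A^\star(t)$ with $m(v)=((1-e^{iv})/2)^p$. This function satisfies $|m(v)|+|m'(v)|\le C|v|^\beta$. We also have $g*Q(x)\ge c/(1+x^2)$. As in [7, 15], Plancherel's theorem and (2) give
$$\chi^2(f_{A,h}*Q,\ g*Q)\le C\int\big(|u^\star Q^\star|^2+|(u^\star Q^\star)'|^2\big)\le Ch^{2\beta}\int\big(|\mathbf 1_A^\star|^2+|(\mathbf 1_A^\star)'|^2\big)\le Ch^{2\beta}|A|.$$
By the two-point bound [24, Theorem 2.2], every model containing $g$ and $f_{A,h}$ satisfies
$$R_n(\mathcal F)\ge c|A|\qquad\text{whenever }nh^{2\beta}|A|\le1. \tag{10}$$
Here $c>0$ depends only on $Q$, $\beta$ and $p$.

*Proof of Theorem 6.* Choose $s>1/2$ with $s/(s+2\beta)<\gamma$, and take $A_k,h_k$ from Theorem 5. For large $k$, the density $f_{A_k,h_k}$ is well defined. Let $\mathcal F$ be the location–scale family generated by these densities and $g$.

Each member of $\mathcal F$ is a rescaled Cauchy density plus a linear combination of $p+1$ indicators of sets from the VC class of Theorem 5. Take $f,f'\in\mathcal F$, and consider the partition generated by the $2p+2$ sets involved. On each of its atoms, $f>f'$ is a polynomial inequality of degree at most 4. So $[f>f']$ is a Boolean combination of a bounded number of sets taken from two fixed VC classes. Thus $\mathcal F$ satisfies Assumption 2.

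By Theorem 5(i), $|A_k|\to0$ and $h_k\le|A_k|^{1/s}$. We may therefore apply (10) with $n_k=\lfloor|A_k|^{-(s+2\beta)/s}\rfloor$, which tends to infinity. This gives
$$R_{n_k}(\mathcal F)\ge c\,n_k^{-s/(s+2\beta)},$$
and the theorem follows. ∎

*Proof of Proposition 7.* Choose $n_k\to\infty$ with $r_{n_k}\le4^{-k}$. Then choose $h_k\le2^{-k}/(10(p+2))$ with $n_kh_k^{2\beta}\le1$.

Let $A_k$ be a union of intervals of length $h_k$, placed with period $(p+2)h_k$, such that $|A_k|\ge c2^{-k}$ and $A_k+jh_k\subset(2^{-k},2^{-k+1})$ for $0\le j\le p$. Let $\mathcal F$ consist of $g$ and the densities $f_k=f_{A_k,h_k}$.

The sets $[f_k>g]$ and $[f_k<g]$, $k\ge1$, are pairwise disjoint. Each Yatracos set is a union of at most two of them, so the VC dimension is at most 2. By (10), $R_{n_k}(\mathcal F)/r_{n_k}\ge c\,2^k$. ∎
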